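# On the Stability Threshold of Distributed SignSGD under $(L_0,L_1)$-Smoothness: A $d^{-3/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability-corrected SDE of Compagnoni et al. (2025) predicts that, with enough clients, Distributed SignSGD (DSignSGD) tolerates stepsizes of order $d^{-1/2}$ on $(L_0,L_1)$-smooth losses in dimension $d$. The descent lemma certifies only order $d^{-1}$. We determine the threshold of the algorithm itself, for any number of clients and Student's $t$ noise of any tail index. Under $(L_0,L_1)$-smoothness alone, it is $(4+o(1))/(L_1d)$. With an analogous bound on the third derivative, it rises to $\Theta(d^{-3/4}/L_1)$. Neither convexity nor bounds on all higher derivatives raise this order: above the threshold, DSignSGD diverges exponentially on the exponential loss of three linearly separable points. The matching guarantees use a discrete Lyapunov function, and recover the two terms predicted by the SDE together with a necessary third term.

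## 1 Introduction

A sign step of size $\eta$ has Euclidean length up to $\eta\sqrt d$, but its first-order gain can be as small as $\eta\|\nabla f\|_2$. Three effects compete with this gain:

1. **Batch noise.** Clients disagree on the signs of small partial derivatives. With $N$ clients, the relative cost scales as $\eta d/N$.
2. **Curvature.** The gradient changes during a step, by a relative amount that scales as $\eta\sqrt d$.
3. **Change of curvature.** Oscillations across an asymmetric valley need not cancel. We show that the relative cost scales as $\eta^2d^{3/2}$.

Compagnoni et al. (2025) design SDE models to reproduce the stepsize restrictions of discrete optimizers. Their Theorem 4.3 accounts for the first two effects. For the model of DSignSGD, it admits stepsizes below

$$
\ell_\nu\Big/\Big(\frac{L_1d\,\sigma_{\mathcal H,1}}{2N}+\sqrt d\,(L_0+L_1)M_\nu\Big),\tag{1}
$$

where $\sigma_{\mathcal H,1}$ is the harmonic mean of the noise scales and $\ell_\nu,M_\nu$ depend only on the tail index. For large $N$ or small noise, this is of order $d^{-1/2}$. That theorem concerns the model, and we ask how much of its range transfers to the algorithm.

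**On the limitations of one-step descent.** The usual discrete analysis requires each step to decrease the loss when the gradient is large, which gives $\eta\lesssim1/(L_1d)$. This ignores that an overshoot can enlarge the $\ell_1$ norm of the gradient, so that the next step recovers the loss.

**Our approach: a corrected loss.** We track $f-\frac\eta2\|\nabla f\|_1$, which includes this recovery. Its decrease is limited by a cubic error. We then build an orbit along which such errors accumulate.

**Contributions.**

1. **Conceptual: a barrier.** No guarantee for DSignSGD on $(L_0,L_1)$-smooth losses can cover the range (1). Stepsizes of order $d^{-3/4}$ already diverge on a convex analytic loss (Theorem 4.1).
2. **Technical: the sharp threshold.** We find the threshold up to universal constants as a function of the third-derivative bound. Without such a bound, we also find its leading constant (Theorem 4.3).
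3. **Technical: a discrete guarantee under heavy tails.** We prove a convergence bound for the algorithm that contains all three effects (Theorem 4.4).
4. **Practical: tight iteration complexity.** On separable exponential losses with constant margin, sign descent needs $\Theta(d^{3/4}\log(1/\varepsilon))$ iterations under the best convex schedule bounded by $d^{-1/2}$ (Corollary 4.5).

**Table 1.** Stepsize ranges for DSignSGD, with fixed smoothness constants and many clients.

| Analysis | Dynamics | Controlled derivatives | Range | Matching divergence |
|---|---|---|---|---|
| Descent lemma | Discrete | Second | $(2-o(1))/(L_1d)$ | ✗ |
| Compagnoni et al. (2025) | Continuous | Second | order $d^{-1/2}$ | ✗ |
| **This work** | Discrete | Second | $(4+o(1))/(L_1d)$ | ✓ |
| **This work** | Discrete | Second and third, or all | $\Theta(d^{-3/4})$ | ✓ |

## 2 Related work

**Sign methods under relaxed smoothness.** The $(L_0,L_1)$ condition is due to Zhang et al. (2020). SignSGD (Bernstein et al., 2018) and its variants were analyzed under versions of it by Balles et al. (2020), Crawshaw et al. (2022), Kornilov et al. (2025) and Yu et al. (2026). These analyses use a quadratic upper bound on the loss, which charges a sign step a factor $d$ under Euclidean smoothness. Islamov et al. (2026) study the one-step descent threshold through a non-Euclidean sharpness. Gradient-dependent bounds on the variation of the Hessian appear in Xie et al. (2024).

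**Counterexamples and lower bounds.** Karimireddy et al. (2019) and Parshakova et al. (2026) trap sign methods in two-step oscillations on nonsmooth convex losses. The latter handle decreasing schedules through the tail of an alternating series, and we use a three-step version of this device. Faw et al. (2023) prove divergence under multiplicative noise. Crawshaw and Liu (2025) prove lower bounds for adaptive methods under relaxed smoothness. Tao et al. (2026a,b) give lower bounds for SignSGD on smooth losses, including a three-dimensional instance with a rotating gradient.

**Energy functions.** Our corrected loss is modeled on the energies of symmetric threshold networks under parallel updates (Goles-Chacc et al., 1985; Marcus and Westervelt, 1989). The trapezoid bound with constant $1/4$ and its sawtooth extremizers are familiar from smooth nonconvex interpolation (Taylor et al., 2017; Drori and Shamir, 2020).

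**Positioning.** To our knowledge, both the enlargement of the stable range from $d^{-1}$ to $d^{-3/4}$ and its optimality are new. Our proofs do not rely on any SDE result.

## 3 Preliminaries

**Distributed setup.** As in Compagnoni et al. (2025), $N$ homogeneous clients minimize $f:\mathbb R^d\to\mathbb R$ by

$$
x_{k+1}=x_k-h_ku_k,\qquad u_k=\frac1N\sum_{i=1}^N\operatorname{sign}\big(\nabla f(x_k)+Z_{k,i}\big).
$$

We write $f_*=\inf f$ and $S_0=f(x_0)-f_*$. Unmarked norms are Euclidean norms or the induced operator norms. The norm of a symmetric multilinear form is attained with all arguments equal (Banach, 1938).

**Noise assumptions.** The vectors $Z_{k,i}$ are independent. Coordinate $j$ of $Z_{k,i}$ has the law of $\sigma_{j,i}T_\nu$, where $T_\nu$ is Student's $t$ with $\nu>0$ degrees of freedom and $0<\sigma_{j,i}\le\sigma_{\max,i}$. The coordinates of one vector may be dependent. Except in Theorem 4.4, we also allow the *noiseless* case $Z=0$, with $\operatorname{sign}(0)=0$. Set

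$$
\Xi_\nu(t)=\mathbb P(T_\nu\le t)-\tfrac12,\qquad \mu(t)=\frac2N\sum_{i=1}^N\Xi_\nu(t/\sigma_{\max,i}),\qquad \psi(t)=t\mu(t).
$$

On $[0,\infty)$, the function $\mu$ is concave and increases from $0$ to $1$. Its slope at zero is $\ell_\nu/\sigma_{\mathcal H,1}$, where $\ell_\nu=2\Xi_\nu'(0)$. Let $s$ solve $\mu(s)=1/2$.

**Definition 3.1.** Let $L(x)=L_0+L_1\|\nabla f(x)\|$. The class $\mathcal F_\infty(L_0,L_1)$ consists of the lower bounded $C^2$ functions with $\|\nabla^2f(x)\|\le L(x)$ for all $x$. For $\rho<\infty$, the class $\mathcal F_\rho(L_0,L_1)$ also requires $f\in C^3$ and $\|\nabla^3f(x)\|\le\rho L(x)$.

Thus $\mathcal F_\infty$ is the usual $(L_0,L_1)$-smooth class. The choice $\rho=L_1$ introduces no new length scale and is the value for $f(x)=e^{L_1x}$.

**Definition 3.2.** Fix $N$, the noise and a class $\mathcal F$. A constant stepsize is:

- *stable* if $\sup_K\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|<\infty$ for every $f\in\mathcal F$ and every $x_0$;
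- *explosive* if there is $f\in\mathcal F$ such that, for every $\beta\in(0,1)$, some $x_0$ makes $f(x_k)$ and $\|\nabla f(x_k)\|$ grow exponentially with probability at least $1-\beta$.

An explosive stepsize is not stable.

## 4 Theoretical Results

**Step-size convention.** We write $\eta$ for a constant stepsize. A *convex schedule* is a positive sequence with $h_k-h_{k+1}\ge h_{k+1}-h_{k+2}\ge0$. Constant stepsizes and polynomial decay are examples.

**Overview.** We present the counterexample, then the Lyapunov inequality, and then the sharp results that follow from the two. Proofs are in the appendices.

### 4.1 On the Failure of the Predicted Stepsize Range

Let $d\ge4$ and $n=\lfloor(d-1)/3\rfloor$, so that $d/6\le n\le d/3$. Choose a coordinate vector $e_0$ and three disjoint blocks of $n$ other coordinates. Let $v_1,v_2,v_3$ be the indicators of the blocks divided by $\sqrt n$, and let $\bar v=(v_1+v_2+v_3)/3$. For $\lambda\in[1,\sqrt n]$, define

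$$
\zeta=\frac{\lambda}{8\sqrt n},\qquad a_i=\frac{\lambda^2}{48}e_0+\lambda\big(v_i-(1-\zeta)\bar v\big),\qquad f_\lambda(x)=\Big(\sum_{i=1}^3e^{\langle a_i,x\rangle}\Big)^{1/\lambda^2}.
$$

For $\lambda=1$, this is the exponential loss of three points in the unit ball that are separable with margin at least $1/48$.

**Theorem 4.1 (DSignSGD, convex loss, divergence).** *The function $f_\lambda$ is convex, belongs to $\mathcal F_{2\lambda}(0,25)$, and satisfies $\|\nabla f_\lambda\|\ge f_\lambda/48$. Let $h_*=\frac32\lambda^{-1/2}n^{-3/4}$. For every convex schedule, every $N$, every noise as above and every $\beta\in(0,1)$, there is $x_0$ such that, with probability at least $1-\beta$, for all $k$,*

$$
\log\frac{f_\lambda(x_k)}{f_\lambda(x_0)}\ \ge\ \frac1{48}\sum_{j<k:\,h_j\ge h_*}h_j\;-\;\frac7{48}\sum_{j<k:\,h_j<h_*}h_j\;-\;h_0\sqrt d.\tag{2}
$$

**Takeaways.** Take $\lambda=1$.

**(i)** A single loss makes every constant stepsize $\eta\ge\frac32n^{-3/4}$ explosive. For large $d$ and $N$, this includes most of the range (1).

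**(ii)** Decay can come too late. For $h_k=\eta(1+k\eta)^{-1/2}$ with $\eta\asymp d^{-1/2}$, the loss first grows by a factor $\exp(\Omega(d^{1/4}))$.

**(iii)** The mechanism is a rotation among the blocks. At each step, the block with the highest score moves down and the other two move up. The middle block moves up because convexity of the exponential puts its weight below average, by order $\eta^2d$. This slack lets us tilt the valley by a slope of the same order. Each step then climbs by order $\eta^2d\cdot\eta\sqrt d$, while the coordinate $e_0$ descends by order $\eta$. The two balance at $\eta\asymp d^{-3/4}$.

### 4.2 A Corrected Loss for the Discrete Dynamics

The corrected drift that Compagnoni et al. (2025) propose for gradient descent is itself a gradient field:

$$
-\nabla f+\tfrac\eta2\nabla^2f\,\nabla f=-\nabla\big(f-\tfrac\eta2\Phi(\nabla f)\big),\qquad\Phi(g)=\tfrac12\|g\|^2.
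$$

Here $\nabla\Phi(g)=g$ is the update direction. For the sign map, the corresponding choice is $\Phi(g)=\|g\|_1$. We apply the resulting function directly to the iterates. Define

$$
\mathcal E(x)=f(x)-\frac\eta2\|\nabla f(x)\|_1,\qquad c_\eta=e^{L_1\eta\sqrt d}\Big(\eta\sqrt d+\min\Big\{\frac{\eta d}4,\ \frac{\rho\eta^2d^{3/2}}{12}\Big\}\Big).
$$

**Theorem 4.2 (Lyapunov inequality).** *Let $f\in\mathcal F_\rho(L_0,L_1)$ with $\rho\in[0,\infty]$. For every $x$ and $u\in[-1,1]^d$, with $g=\nabla f(x)$,*

$$
\mathcal E(x-\eta u)-\mathcal E(x)\le-\eta\big(\|g\|-c_\eta L(x)\big)+\eta\big(\|g\|_1-\langle g,u\rangle\big).\tag{3}
$$

*If $L_1\eta\sqrt d\le1/2$ and $L_1c_\eta<1$, then $\eta$ is stable for every $N$ and every noise as above. In the noiseless case, moreover,*

$$
\frac1K\sum_{k<K}\|\nabla f(x_k)\|\le\frac1{1-L_1c_\eta}\Big(\frac{S_0+L_0\eta^2d}{\eta K}+L_0c_\eta\Big).\tag{4}
$$

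**Takeaways.** The gain is visible even under ordinary smoothness. Suppose $\|\nabla^2f\|\le L_0$ and $\|\nabla^3f\|\le M$, and take $\eta=\min\{\varepsilon/(4L_0\sqrt d),\sqrt{\varepsilon/M}\,d^{-3/4}\}$. By (4), sign descent reaches $\|\nabla f\|\le\varepsilon$ within

$$
O\big(S_0L_0\sqrt d\,\varepsilon^{-2}+S_0\sqrt M\,d^{3/4}\varepsilon^{-3/2}\big)
$$

steps. For the same target, the descent lemma gives $O(S_0L_0d\,\varepsilon^{-2})$.

### 4.3 Results Derived via the Corrected Loss

**Theorem 4.3 (DSignSGD, sharp stability threshold).** *Let $d\ge4$, $L_0\ge0$, $L_1>0$ and $\rho\in[L_1,\infty]$. Define*

$$
\bar\eta=\max\Big\{\frac1{L_1d},\ \frac1{\sqrt{\rho L_1}\,d^{3/4}}\Big\}.
$$

*The following hold on $\mathcal F_\rho(L_0,L_1)$, for every $N$ and every noise as above.*

1. *Every $\eta\le\bar\eta/4$ is stable.*
2. *Every $\eta\ge225\,\bar\eta$ is explosive, on one convex loss. For $\rho=L_1$, this loss is analytic and satisfies $\|\nabla^jf\|\le L_1^{j-1}\|\nabla f\|$ for all $j\ge2$.*
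3. *For $\rho=\infty$, every $\eta>4/(L_1(d-1))$ is explosive. For each $c<4$, every $\eta\le c/(L_1d)$ is stable once $d\ge d_0(c)$.*

**Takeaways.** **(i)** Controlling the third derivative enlarges the stable range by a factor of order $d^{1/4}$, and further derivatives add nothing. **(ii)** Convexity does not change the order of the threshold. **(iii)** Neither do the number of clients and the noise. They affect the accuracy, which we bound next.

**Theorem 4.4 (DSignSGD, heavy-tailed noise, convergence).** *Let $f\in\mathcal F_\rho(L_0,L_1)$ with $\rho<\infty$, and set*

$$
q_\eta=\frac{\eta d}N+2\eta\sqrt d+2\rho\eta^2d^{3/2}.
$$

*If $L_1q_\eta\le1/4$, then for every $K\ge1$,*

$$
\frac1K\sum_{k<K}\mathbb E\,\psi\big(\|\nabla f(x_k)\|\big)\le\frac{4(S_0+L_0\eta^2d)}{\eta K}+2(L_0+L_1s)\,q_\eta.
$$

**Takeaways.** The first two terms of $q_\eta$ have the dependence on $d$ and $N$ seen in (1). By Theorem 4.3, the third cannot be dropped from the hypothesis. Taking $\eta\propto K^{-1/2}$ gives an $O(K^{-1/2})$ bound, even when the noise has no mean.

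For small gradients, $\psi(t)\sim\ell_\nu t^2/\sigma_{\mathcal H,1}$, which recovers the harmonic mean of the SDE analysis. That analysis uses this quadratic expression for all $t$. We keep $\psi$ because the mean update saturates at large gradients.

**Corollary 4.5 (Separable data).** *Let $d\ge4$. Consider the noiseless algorithm on finite sums $f(x)=\sum_ie^{\langle a_i,x\rangle}$, where $\|a_i\|\le1$ and $\min_i\langle a_i,w\rangle\ge1/48$ for some unit vector $w$.*

1. *With $\eta=d^{-3/4}/192$, every such $f$ and every $x_0$ satisfy $f(x_k)\le2f(x_0)e^{-\eta k/96}$.*
2. *For every convex schedule with $h_0\le d^{-1/2}$, some such $f$ and some $x_0$ satisfy $f(x_k)\ge f(x_0)\exp(-1-kd^{-3/4})$ for all $k$.*

*Hence, among these schedules, the optimal worst-case number of steps needed to reach $f(x_k)\le\varepsilon f(x_0)$, for $\varepsilon\le e^{-2}$, is $\Theta(d^{3/4}\log(1/\varepsilon))$.*

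## 5 Conclusion

**Conceptual contribution.** The corrected SDE suggests that the descent lemma is too pessimistic for sign methods. This is true once the third derivative is controlled, but the improvement stops at $d^{-3/4}$. A model that reproduces the worst-case stability region of DSignSGD must account for the drift created by oscillations across an asymmetric valley.

**Technical contribution.** The corrected loss gives guarantees for the discrete algorithm, and one family of convex losses shows that their stepsize range is optimal.

**Limitations.** The thresholds are worst-case statements under Euclidean smoothness, and the constants $1/4$ and $225$ are not optimized. Divergence with high probability uses an initial gradient that is large relative to the noise. The guarantees use constant stepsizes, while the lower bound covers convex schedules. We do not treat momentum or randomized stepsizes.

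## Appendix A: Theoretical Framework

For two points $x,x'$, write $g=\nabla f(x)$, $g'=\nabla f(x')$, $G=\|g\|$ and $L=L(x)$.

**Lemma A.1.** *Let $f\in\mathcal F_\rho(L_0,L_1)$, $\delta=\eta\sqrt d$, $\gamma=e^{L_1\delta}$ and $\|x'-x\|\le\delta$. Then:*

1. *$\|g'-g\|\le\gamma L\delta$. If $\rho<\infty$, also $\|g'-g-\nabla^2f(x)(x'-x)\|\le\frac12\gamma\rho L\delta^2$.*
2. *$f(x')-f(x)=\frac12\langle g+g',x'-x\rangle+R$, where $|R|\le\gamma L\min\{\delta^2/4,\rho\delta^3/12\}$.*
3. *If $L_1\delta\le1/2$, then $\mathcal E(x)\ge f_*-L_0\delta^2$.*

*Proof.* Let $z_t=x+t(x'-x)$. The Hessian bound gives $L(z_t)\le L+L_1\delta\int_0^tL(z_r)\,dr$. By Grönwall's inequality, $L(z_t)\le\gamma L$ on $[0,1]$. Taylor's formula now gives item 1.

For $\varphi(t)=f(z_t)$, integration by parts gives

$$
R=\int_0^1\big(\tfrac12-t\big)\varphi''(t)\,dt=-\frac12\int_0^1t(1-t)\varphi'''(t)\,dt,
$$

where the last expression applies when $\rho<\infty$. Item 2 follows from $|\varphi''|\le\gamma L\delta^2$ and $|\varphi'''|\le\gamma\rho L\delta^3$.

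Item 3 is immediate if $g=0$. Otherwise, evaluate $f$ at $x-\eta\operatorname{sign}(g)$ and at $x-\delta g/G$. Since $\gamma\le2$,

$$
f_*\le f(x)-\eta\|g\|_1+L\delta^2,\qquad f_*\le f(x)-\delta G+L\delta^2.
$$

Average these inequalities and use $L_1G\delta^2\le\delta G/2$. ∎

**Lemma A.2.** *For $g,g'\in\mathbb R^d$ and $u\in[-1,1]^d$, let $\Lambda=\|g\|_1-\langle g,u\rangle$. Then*

$$
\langle g+g',u\rangle+\|g'\|_1-\|g\|_1\ge2\big(G-\|g'-g\|-\Lambda\big).
$$

*Proof.* If $g=0$, the left side is nonnegative and the claim holds. Otherwise, reflect coordinates so that every $g_j\ge0$. Since $0\le g_j/G\le1$,

$$
|g_j'|+g_j'u_j\ge(1+u_j)\max\{g_j',0\}\ge(1+u_j)\frac{g_jg_j'}G.
$$

Summing and applying Cauchy–Schwarz gives

$$
\|g'\|_1+\langle g',u\rangle\ge\sum_j(1+u_j)\frac{g_j^2}G-2\|g'-g\|\ge2G-\Lambda-2\|g'-g\|.
$$

The last step uses $\sum_j(1-u_j)g_j^2/G\le\sum_j(1-u_j)g_j=\Lambda$. Add $\langle g,u\rangle-\|g\|_1=-\Lambda$ to conclude. ∎

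## Appendix B: The Counterexample

### B.1 Proof of Theorem 4.1

**Step 1: Regularity.** Define the scores $y_i=\lambda\langle v_i,x\rangle$, the weights $p_i=e^{y_i}/\sum_le^{y_l}$, and $V=\log f_\lambda$. The function $V$ is convex, hence so is $f_\lambda$. Differentiating gives

$$
\nabla V=\frac1{\lambda^2}\sum_ip_ia_i=\frac{e_0}{48}+\frac1\lambda\sum_i\Big(p_i-\frac{1-\zeta}3\Big)v_i.\tag{5}
$$

As $\zeta\le1/8$, we have $\|a_i\|^2=\lambda^4/48^2+\lambda^2(2+\zeta^2)/3\le\lambda^4$. Therefore $1/48\le\|\nabla V\|\le1$.

Fix a unit vector $w$, and let primes denote derivatives along $w$. The three numbers $\langle v_i,w\rangle$ lie in an interval of length $\sqrt2$. Under the weights $p$, their variance is $V''$ and their third central moment is $V'''/\lambda$. Hence $0\le V''\le1/2$ and $|V'''|\le\lambda/\sqrt2$.

We have $f_\lambda''=f_\lambda(V'^2+V'')$ and $f_\lambda'''=f_\lambda(V'^3+3V'V''+V''')$. Thus

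$$
\frac{\|\nabla^2f_\lambda\|}{\|\nabla f_\lambda\|}\le1+24,\qquad\frac{\|\nabla^3f_\lambda\|}{\|\nabla f_\lambda\|}\le1+\frac32+\frac{48\lambda}{\sqrt2}\le50\lambda.
$$

This proves $f_\lambda\in\mathcal F_{2\lambda}(0,25)$.

**Step 2: The initial point.** A full sign step on a block changes its score by $\pm\tau_k$, where $\tau_k=\lambda\sqrt n\,h_k$. Let $\tau_\infty=\lim_k\tau_k$ and define

$$
\theta_k=\frac23\tau_\infty+2\sum_{j\ge0}(\tau_{k+3j}-\tau_{k+3j+1}).
$$

Telescoping gives $\theta_k+\theta_{k+1}+\theta_{k+2}=2\tau_k$. Convexity of the schedule gives $\theta_k\ge\theta_{k+1}$, and so $\theta_k\ge\frac23\tau_k>0$.

Choose $x_0$ with scores $(\theta_0+\theta_1,\theta_1,0)$. Its $e_0$ coordinate is fixed in Step 5. Let $K_*\in\{0,1,\dots,\infty\}$ be the number of indices with $h_k\ge h_*$.

**Step 3: The noiseless orbit.** Suppose that $k<K_*$ and that the scores at time $k$, in decreasing order, are

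$$
Y+\theta_k+\theta_{k+1},\qquad Y+\theta_{k+1},\qquad Y
$$

for some $Y$. This holds at $k=0$. Since $h_k\ge h_*$, we have $\theta_k^2\ge\frac49\lambda^2nh_*^2=8\zeta$. The largest weight is at least $1/3$. The other two are at most

$$
\frac1{1+e^{\theta_k}+e^{-\theta_{k+1}}}\le\frac1{1+2\cosh\theta_k}\le\frac1{3+8\zeta}\le\frac13-\frac{2\zeta}3.
$$

Consequently,

$$
p_i-\frac{1-\zeta}3\ \begin{cases}\ge\zeta/3&\text{for the top block},\\ \le-\zeta/3&\text{for the other two blocks}.\end{cases}\tag{6}
$$

By (5), the top score falls by $\tau_k$, the other two rise by $\tau_k$, and the $e_0$ coordinate falls by $h_k$. The new scores, in decreasing order, are

$$
Y+\tau_k+\theta_{k+1},\qquad Y+\tau_k,\qquad Y+\tau_k-\theta_{k+2}.
$$

This is the required configuration at time $k+1$. By induction, every step $k<K_*$ has this form.

**Step 4: Growth of the loss.** Let $\bar y$ be the mean score. Then

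$$
V(x)=\Theta(x)+\frac1{\lambda^2}\log\sum_ie^{y_i-\bar y},\qquad\Theta(x)=\frac{\langle e_0,x\rangle}{48}+\frac{\langle\bar v,x\rangle}{8\sqrt n}.
$$

By Jensen's inequality, the logarithm is always at least $\log3$. At $x_0$ it is at most $\log3+(2\theta_0+\theta_1)/3\le\log3+\frac43\tau_0$. Since $\frac43\tau_0/\lambda^2\le h_0\sqrt d$, every $x$ satisfies

$$
V(x)-V(x_0)\ge\Theta(x)-\Theta(x_0)-h_0\sqrt d.
$$

A step of the form found in Step 3 changes $\Theta$ by $-h_k/48+h_k/24=h_k/48$. Any step with $u_k\in[-1,1]^d$ lowers $\Theta$ by at most $h_k\|\nabla\Theta\|_1=7h_k/48$. So (2) holds whenever the first $K_*$ steps agree with the noiseless orbit on the $3n+1$ coordinates on which $f_\lambda$ depends.

**Step 5: Noise.** Consider the noiseless orbit at a time $k<K_*$. By (5), (6) and Step 4, each of these $3n+1$ partial derivatives has absolute value at least

$$
\frac{f_\lambda(x_k)}{48n}\ge b_k:=\frac{f_\lambda(x_0)}{48n}\,e^{kh_*/48-h_0\sqrt d}.
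$$

If every noise coordinate at every time $k$ is smaller than $b_k$ in absolute value, all clients send the noiseless signs on these coordinates for $k<K_*$. Since $\mathbb P(|T_\nu|\ge t)\le C_\nu t^{-\nu}$, this event fails with probability at most

$$
NdC_\nu\big(\max_i\sigma_{\max,i}\big)^\nu\sum_{k\ge0}b_k^{-\nu}=C f_\lambda(x_0)^{-\nu},
$$

where $C<\infty$ does not depend on $x_0$. Increasing $\langle e_0,x_0\rangle$ leaves the scores unchanged and sends $f_\lambda(x_0)$ to infinity. We choose it so that the failure probability is at most $\beta$. ∎

### B.2 Robustness of the Orbit

**Remark B.1.** The initial point need not be exact. Translate it by a vector $z$ with $|\langle v_i,z\rangle|\le1/(24\sqrt n)$ for $i=1,2,3$. Each score changes by at most $\zeta/3$. Since $\sum_l|\partial p_i/\partial y_l|=2p_i(1-p_i)\le1/2$, each weight changes by at most $\zeta/6$. The signs in (6) persist, so the noiseless orbit is translated by $z$ up to time $K_*$. For $z\sim\mathcal N(0,I/d)$, the condition on $z$ holds with probability bounded below independently of $d$.

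## Appendix C: Theoretical Results

For a constant stepsize, $\|x_k-x_0\|\le k\eta\sqrt d$, so all expectations below are finite. We keep $\delta=\eta\sqrt d$.

### C.1 Proof of Theorem 4.2

Put $x'=x-\eta u$. By Lemma A.1(2),

$$
\mathcal E(x')-\mathcal E(x)=-\frac\eta2\Big(\langle g+g',u\rangle+\|g'\|_1-\|g\|_1\Big)+R.
$$

Lemma A.2 bounds this by $-\eta(G-\|g'-g\|-\Lambda)+R$. Lemma A.1 gives $\|g'-g\|+|R|/\eta\le c_\eta L$, which proves (3).

In the noiseless case, $\Lambda=0$. Sum (3), and use $\mathcal E(x_0)\le f(x_0)$ and Lemma A.1(3), to obtain (4).

With noise, coordinate $j$ of the update has conditional mean $m_j(g_j)$, where

$$
m_j(t)=\frac2N\sum_i\Xi_\nu(t/\sigma_{j,i}).
$$

This function is odd and increasing, and $m_j\ge\mu$ on $[0,\infty)$. For any $t>0$, splitting the coordinates according to whether $|g_j|\le t$ gives

$$
\mathbb E[\Lambda\mid x]=\sum_j|g_j|\big(1-m_j(|g_j|)\big)\le dt+(1-\mu(t))\sqrt d\,G.
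$$

Choose $t$ with $(1-\mu(t))\sqrt d\le(1-L_1c_\eta)/2$. Taking expectations in (3) and summing yields

$$
\frac{1-L_1c_\eta}{2K}\sum_{k<K}\mathbb E\|\nabla f(x_k)\|\le\frac{S_0+L_0\delta^2}{\eta K}+L_0c_\eta+dt.
$$

Hence $\eta$ is stable. ∎

### C.2 Proof of Theorem 4.3

**Item 1.** Let $\eta\le\bar\eta/4$. Since $\rho\ge L_1$, we have $L_1\delta\le1/4$. By the definition of $\bar\eta$, either $L_1\eta d\le1/4$ or $L_1\rho\eta^2d^{3/2}\le1/16$. In both cases,

$$
L_1c_\eta\le e^{1/4}\big(\tfrac14+\tfrac1{16}\big)<\tfrac12,\tag{7}
$$

and Theorem 4.2 applies.

**Item 2.** Let $\lambda=\min\{\rho/L_1,\sqrt n\}$, $\kappa=L_1/25$ and $f(x)=f_\lambda(\kappa x)$. Then $f\in\mathcal F_{2\lambda\kappa}(0,L_1)\subseteq\mathcal F_\rho(L_0,L_1)$. The sequence $\kappa x_k$ is DSignSGD on $f_\lambda$ with stepsize $\kappa\eta$ and noise $Z/\kappa$. Since $n\ge d/6$,

$$
\frac{h_*}\kappa=\frac{75}2\max\Big\{\frac1{L_1n},\frac1{\sqrt{\rho L_1}\,n^{3/4}}\Big\}\le225\,\bar\eta.
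$$

Theorem 4.1 therefore gives exponential growth of the loss and of its gradient.

If $\rho=L_1$, then $\lambda=1$ and $\|a_i\|\le1$. For $j\ge3$,

$$
\|\nabla^jf\|\le\kappa^jf\le48\kappa^{j-1}\|\nabla f\|\le L_1^{j-1}\|\nabla f\|.
$$

The case $j=2$ follows from the class membership above.

**Item 3.** If $\eta\le c/(L_1d)$, then $L_1\delta\le c/\sqrt d$ and $L_1c_\eta\le e^{c/\sqrt d}(c/\sqrt d+c/4)$. For $c<4$ and large $d$, Theorem 4.2 gives stability.

Now let $\eta>4/(L_1(d-1))$ and $\tau=\eta\sqrt{d-1}$. Choose $L'<L_1$ with $L'\tau^2/4>\eta$. The sawtooth $L'\operatorname{dist}(\cdot,\tau\mathbb Z)$ has integral $L'\tau^2/4$ over a period. Subtracting a small constant and mollifying gives a smooth $\tau$-periodic function $\chi$ with

$$
|\chi'|\le L',\qquad\chi(0)<0,\qquad\int_0^\tau\chi>\eta.
$$

Let $v$ be the normalized indicator of all coordinates except $e_0$, and define

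$$
W(x)=\langle e_0,x\rangle+\int_0^{\langle v,x\rangle}\chi,\qquad f=e^{\alpha W}.
$$

The norm $\|\nabla W\|$ is bounded and at least $1$. For small $\alpha>0$, it follows that

$$
\|\nabla^2f\|/\|\nabla f\|\le\alpha\|\nabla W\|+L'\le L_1.
$$

When $\langle v,x\rangle\in\tau\mathbb Z$, the partial derivative along $e_0$ is positive and all others are negative. Each has absolute value equal to a fixed positive multiple of $f(x)$. A noiseless step thus increases $\langle v,x\rangle$ by $\tau$ and $W$ by $\int_0^\tau\chi-\eta>0$.

Starting from $\langle v,x_0\rangle=0$, the loss and all partial derivatives grow geometrically in absolute value. For large $\langle e_0,x_0\rangle$, the union bound of Step 5 in Appendix B shows that the noisy algorithm follows this orbit with probability at least $1-\beta$. ∎

### C.3 Proof of Theorem 4.4

We now use the potential of the mean update. With $m_j$ as in Appendix C.1, let

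$$
\Phi(g)=\sum_j\int_0^{g_j}m_j(t)\,dt,\qquad\mathcal E_\Phi=f-\frac\eta2\Phi(\nabla f).
$$

The hypothesis implies $L_1\delta\le1/2$, so $\gamma\le2$. Since $0\le\Phi\le\|\cdot\|_1$, Lemma A.1(3) gives $f_*-L_0\delta^2\le\mathcal E_\Phi\le f$.

Condition on the current iterate $x$, and write $u=m+\xi$ with $m=\nabla\Phi(g)$. Then $\mathbb E\xi=0$, and independence of the clients gives $\mathbb E\|\xi\|^2\le d/N$. For $x'=x-\eta u$, Lemma A.1(2) yields

$$
\frac2\eta\big(\mathcal E_\Phi(x')-\mathcal E_\Phi(x)\big)=-D-\langle g+g',\xi\rangle+\frac{2R}\eta,\tag{8}
$$

where $D=\langle g+g',m\rangle+\Phi(g')-\Phi(g)$.

**Step 1: Dissipation.** Because $m_j$ is odd,

$$
D=\sum_j\int_{-g_j'}^{g_j}\big(m_j(g_j)-m_j(t)\big)\,dt.
$$

Every summand is nonnegative by monotonicity of $m_j$. If $g_jg_j'>0$, the part of the integral between $-g_j'$ and $0$ already contributes at least $m_j(|g_j|)|g_j'|$.

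For $G>0$, concavity of $\mu$ gives $m_j(|g_j|)\ge\mu(|g_j|)\ge\mu(G)|g_j|/G$. Hence every summand is at least $\mu(G)g_jg_j'/G$, and

$$
D\ge\frac{\mu(G)}G\langle g,g'\rangle\ge\psi(G)-\|g'-g\|\ge\psi(G)-2L\delta.
$$

The final bound also holds when $G=0$.

**Step 2: Noise and cubic error.** Let $H=\nabla^2f(x)$. By Lemma A.1(1), $g'=g-\eta H(m+\xi)+r$ with $\|r\|\le\rho L\delta^2$. Therefore

$$
-\mathbb E\langle g+g',\xi\rangle=\eta\,\mathbb E\langle H\xi,\xi\rangle-\mathbb E\langle r,\xi\rangle\le L\Big(\frac{\eta d}N+\rho\eta^2d^{3/2}\Big).
$$

Lemma A.1(2) also gives $2|R|/\eta\le\frac13\rho L\eta^2d^{3/2}$.

**Step 3: Summation.** The conditional expectation of (8) is thus at most $-\psi(G)+q_\eta L$. Since $\mu\ge1/2$ on $[s,\infty)$, we have $G\le s+2\psi(G)$. Using $L_1q_\eta\le1/4$,

$$
-\psi(G)+q_\eta L\le-\tfrac12\psi(G)+q_\eta(L_0+L_1s).
$$

Take expectations, sum over $k<K$, and apply the two bounds on $\mathcal E_\Phi$. ∎

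### C.4 Proof of Corollary 4.5

Every loss in the class satisfies $f/48\le\|\nabla f\|\le f$ and $\|\nabla^jf\|\le f$ for $j=2,3$. It therefore belongs to $\mathcal F_{48}(0,48)$, for which $\bar\eta/4=d^{-3/4}/192$. At this stepsize, $f/2\le\mathcal E\le f$. By (3) and (7),

$$
\mathcal E(x_{k+1})\le\mathcal E(x_k)-\frac\eta2\|\nabla f(x_k)\|\le\Big(1-\frac\eta{96}\Big)\mathcal E(x_k).
$$

This proves item 1.

For item 2, apply Theorem 4.1 to $f_1$, which belongs to the class with $w=e_0$. In (2), we have $h_0\sqrt d\le1$ and $\frac7{48}h_*\le\frac7{32}(6/d)^{3/4}\le d^{-3/4}$. ∎
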